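# The Memory Threshold of Linear Randomness Extraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much memory a source of bounded bias can have before linear randomness extraction fails. The sources are binary Markov sources of order $k$ whose transition probabilities are unknown, may vary with time, and lie in $[\frac{1-\varepsilon}{2},\frac{1+\varepsilon}{2}]$ for a fixed $0<\varepsilon<1$. One matrix must work for all of them. For input length $n$, we prove an all-or-nothing transition at
$$k^*(n)=\frac{2\ln n-\ln\ln n}{\ln\frac{1}{1-\varepsilon^2}}.$$
If $k^*-k\to\infty$, a linear transformation extracts with vanishing error at any fixed rate below the Shannon entropy of a coin with probability $\frac{1-\varepsilon}{2}$. No function can exceed that entropy. If $k-k^*\to\infty$, no parity of the input is asymptotically better, in the worst case, than one unprocessed bit. We also find the optimal error exponent up to a constant factor, for every $k$. For rational $\varepsilon$ the matrices can be computed in deterministic polynomial time.

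**Index Terms.** Randomness extraction, linear transformations, Markov sources, Santha–Vazirani sources, lower bounds.

## I. Introduction

Bits sampled from a physical device are usually biased, and their bias depends on the bits just before them. A cheap remedy is to multiply the sample $X\in\{0,1\}^n$ by a fixed $n\times m$ binary matrix $M$. The quality of $Y=XM$ is measured by its statistical distance from uniform,
$$\rho(Y)=\frac12\sum_{y\in\{0,1\}^m}\left|P[Y=y]-2^{-m}\right|.$$
This paper asks how far back the dependence may reach before this remedy stops working.

When the law of the source does not change with time, exactly fair bits can be produced. Von Neumann [2] and Elias [3] did this for coins, Blum [4] for Markov chains, and Seroussi and Weinberger [5] optimally for sources of finite order. At the other extreme, Santha and Vazirani [6] let each bias depend on the entire past, and showed that no function then produces one nearly fair bit. Sources of bounded memory lie between these cases [7], [8]. Kamp, Rao, Vadhan and Zuckerman [9] gave nonlinear extractors for such sources at any constant min-entropy rate, with memory as large as a small constant times $n$.

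Less is known about linear maps. Zhou and Bruck [1] argued that they cope well with local correlations. Their test case is a source of order one whose transition probabilities drift within $[\frac{1-\varepsilon}{2},\frac{1+\varepsilon}{2}]$. For it they obtained the rate
$$\log_2\frac{2}{1+\sqrt{2\varepsilon/(1+\varepsilon^2)}},\tag{1}$$
and they took the gap between (1) and the min-entropy rate to mean that linear maps are not optimal for this source. Their analysis leaves open both the best linear rate and the amount of correlation that can be tolerated.

We answer both questions for drifting sources of every order $k$. Up to a threshold of order $\log n$, which we locate within an additive constant, linearity costs nothing in rate. Beyond the threshold, a source can store any prescribed running parity in its own recent output, and no linear map extracts even one bit. Since the extractors of [9] tolerate order $\Omega(n)$, linear and general extractors differ exponentially in the memory they can handle.

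Section II gives two general lemmas and discusses related techniques. Section III defines the sources and states the results. Section IV proves the lower bound. Section V studies how quickly a source forgets, and Section VI uses this to build the matrices. Section VII treats their computation, and Section VIII concludes.

## II. Linear Transformations

For a real function $\mu$ on $\{0,1\}^m$, write $\hat\mu(u)=\sum_y\mu(y)(-1)^{u\cdot y}$. Parseval's identity and the Cauchy–Schwarz inequality give
$$\|\mu\|_1^2\le 2^m\sum_y\mu(y)^2=\sum_u\hat\mu(u)^2.\tag{2}$$
The uniform distribution is denoted by $U$.

The analyses of Lacharme [10] and of Zhou and Bruck [1] add up the biases of all parities of the output. We will need to treat a few large biases separately from the rest. The next lemma does this. It builds on the known fact that a small-bias sequence masks a sequence of high entropy [12].

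**Lemma 1.** *Let $Y_1,\dots,Y_s\in\{0,1\}^m$ be independent, and let $K\ge1$. Suppose that the law $\mu_i$ of each $Y_i$ has the following properties.*

*(a) Some function $0\le\mu_i'\le\mu_i$ has total mass at least $1-\xi$ and satisfies $\sum_u\hat\mu_i'(u)^2\le K$.*

*(b) Every $u\ne0$ has $|\hat\mu_i(u)|\le\eta_1$.*

*(c) At most $L$ vectors $u\neq0$ have $|\hat\mu_i(u)|>\eta_2$.*

*Then $Z=(Y_1+Y_s,\dots,Y_{s-1}+Y_s)$ satisfies*
$$2\rho(Z)\le s\left(2s\xi+L\eta_1+\eta_2K^{s/2}\right).$$

*Proof.* Replace the laws $\mu_i$ by $U$ one at a time, noting that $U$ also satisfies (a). After all replacements $Z$ is uniform. At step $i$, the law of $Z$ changes by the image of $(\mu_i-U)\otimes\bigotimes_{j\ne i}\mu_j$. Taking images does not increase the $\ell_1$ norm.

Substituting $\mu_j'$ for every $\mu_j$ with $j\ne i$ costs at most $2s\xi$ in this norm. Next write $\mu_i-U=\chi+\nu$, where $\chi$ carries the exceptional Fourier coefficients of (c). Dropping $\chi$ costs at most $\|\chi\|_1\le L\eta_1$.

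The remaining image has Fourier coefficients $\hat\nu(u_i)\prod_{j\ne i}\hat\mu_j'(u_j)$, indexed by the tuples with $u_1+\dots+u_s=0$. The entries $u_j$ with $j\ne i$ determine the tuple, so the squares sum to at most $\eta_2^2K^{s-1}$. Apply (2). ∎

The second lemma turns a small constant error into an exponentially small one. It adapts indistinguishability amplification [13] to blocks that are linked by a state.

**Lemma 2.** *Suppose that stage $j=1,\dots,I$ of a process receives a state $w$, and produces an output $Z_j=z\in\{0,1\}^m$ and the next state $w'$ with probability $P_j(w;z,w')$. Suppose that for some distributions $\pi_j$, some $\delta\le1$ and all $j,w$,*
$$\sum_{z,w'}\left|P_j(w;z,w')-2^{-m}\pi_j(w')\right|\le\delta.$$
*Let $G$ be a full-rank generator matrix of a binary code of length $I$ and minimum distance at least $\beta I$. Then the sequence $Y=(\sum_jG_{ij}Z_j)_i$ has $\rho(Y)\le2^I\delta^{\beta I}$.*

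*Proof.* Write $P_j=2^{-m}\pi_j+E_j$, expand the product over $j$, and sum over the states. The law of $(Z_1,\dots,Z_I)$ becomes $\sum_S\mu_S$, where $S$ is the set of stages that contribute $E_j$. We have $\|\mu_S\|_1\le\delta^{|S|}$, and $\mu_S$ does not depend on $z_j$ for $j\notin S$.

If $|S|<\beta I$, the columns of $G$ outside $S$ have full row rank, so the image of $\mu_S$ is a multiple of $U$. Hence the law of $Y$ is $aU+R$ with $\|R\|_1\le2^I\delta^{\beta I}$. Comparing total masses gives $|1-a|\le\|R\|_1$, so $\rho(Y)\le\|R\|_1$. ∎

The closest work on the sources themselves is by Skórski [11], who studied how to learn time-homogeneous sources of order $k$ and bounded bias. He found their exact worst-case contraction over $k$ steps, and used the noisy majority chain as a slowly mixing example. Majority chains appear earlier in Bramson and Kalikow [15].

Our lower bound embeds a majority chain in an arbitrary parity. For the upper bound, the $k$-step estimate would lose a factor $k$ in the required input length, and a union bound over the output would lose a factor $\log n$. Each loss would move the threshold by order $\log\log n$. Lemmas 5–8 are what allow us to avoid both.

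## III. Source Model and Main Results

Fix $0<\varepsilon<1$ and put
$$p=\frac{1-\varepsilon}{2},\qquad q=\frac{1+\varepsilon}{2},\qquad\lambda=\frac qp,\qquad\sigma=\sqrt{1-\varepsilon^2},\qquad h=-p\log_2p-q\log_2q.$$
The *window* at time $i$ is $W_i=(x_{i-k+1},\dots,x_i)$, where $W_0$ is an arbitrary fixed word. We call $X=x_1\dots x_n$ an *order-$k$ source* if
$$P[x_i=1\mid x_1,\dots,x_{i-1}]=g_i(W_{i-1})\in[p,q]$$
for some functions $g_1,\dots,g_n$. The case $k=1$ is the example of [1, Section V]. The case $k\ge n-1$ is the model of [6].

The best error of a linear transformation is
$$\rho^*(n,m,k)=\min_M\max_X\rho(XM),$$
where $M$ ranges over $n\times m$ binary matrices and $X$ over order-$k$ sources. It is governed by the time scale
$$T=T_k=\sqrt k\,(1-\varepsilon^2)^{-k/2}.$$

### A. Sources with Long Memory

**Theorem 1.** *There is $C=C(\varepsilon)$ such that, for all $n,m,k\ge1$ and every $n\times m$ binary matrix $M$, some order-$k$ source has*
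$$\rho(XM)\ge\frac\varepsilon2\exp(-Cn/T_k).$$

The raw bit $x_1$ always has $\rho(x_1)\le\varepsilon/2$. So when $n=o(T_k)$, linear processing gains nothing asymptotically.

### B. Sources with Short Memory

**Theorem 2.** *For every $0<\gamma<h$ there are $c,C>0$, depending only on $\varepsilon$ and $\gamma$, with the following property. For all $n,k\ge1$ and $1\le m\le(h-\gamma)n$, there is an $n\times m$ binary matrix $M$ such that every order-$k$ source has*
$$\rho(XM)\le C\exp(-cn/T_k).$$
*For fixed rational $\varepsilon$ and fixed $\gamma$, the matrix can be computed deterministically in time polynomial in $n$.*

No function can exceed the rate $h$. Indeed, independent bits with probability $p$ form an order-$k$ source, and this source is concentrated on $2^{(h+o(1))n}$ sequences.

### C. The Threshold

**Theorem 3.** *Fix $0<\gamma<h$, and let $k=k(n)\ge1$ and $1\le m=m(n)\le(h-\gamma)n$. Then*
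$$\rho^*(n,m,k)\to0\quad\text{if and only if}\quad k^*(n)-k\to+\infty.$$
*If $k-k^*(n)\to+\infty$, then $\liminf\rho^*(n,m,k)\ge\varepsilon/2$.*

Thus one bit and $(h-\gamma)n$ bits have the same threshold, within an additive constant.

**Example 1.** For $\varepsilon=0.1$, the rate (1) is $0.469$ and the worst-case min-entropy rate is $0.862$. Theorem 2 approaches $h\approx0.993$, and does so up to order $k^*\approx138\log_2n$. For $\varepsilon=0.5$ the threshold is about $4.8\log_2n$.

### D. Comments

Our matrix is chosen before the source. This is the guarantee of the code-based theorems of [1], whereas their random-matrix theorems fix the source first.

The hidden Markov theorems of [1] require each bit to stay unpredictable given an earlier state and a later state. With the window as the state, this fails for every $k\ge2$, since $W_{i+1}$ contains $x_i$. Theorem 3 shows how far one can go when the condition on the later state is dropped for these sources.

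## IV. Sources with Long Memory

From now on, $z_1,z_2,\dots$ are independent *noise bits*, each equal to $1$ with probability $p$. A noise word of length $k$ and weight $j$ has probability
$$p^jq^{k-j}=2^{-k}\sigma^k\lambda^{k/2-j}.\tag{3}$$
We also use the bound $\binom kj\le2^k/\sqrt k$.

We first show that the majority chain retains its initial value for about $T$ steps.

**Lemma 3.** *Let $k$ be odd and sufficiently large. Let $u_j=0$ for $j\le0$, and let*
$$u_{i+1}=\mathrm{maj}(u_{i-k+1},\dots,u_i)+z_{i+1}\pmod 2.$$
*Then $\rho(u_\ell)\ge\frac\varepsilon2\exp(-C\ell/T)$ for all $\ell\ge1$, where $C=C(\varepsilon)$.*

*Proof.* Take independent labels $\xi_i\in\{0,1,*\}$ with probabilities $p,p,\varepsilon$. The chain can be realized by setting $u_i=\xi_i$ when $\xi_i\ne*$, and letting $u_i$ be the majority of the preceding $k$ values otherwise.

Let $u'$ use the same labels but start from all ones. Monotonicity gives $u_i'\ge u_i$, and symmetry gives $P[u'_\ell=1]=P[u_\ell=0]$. Hence
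$$2\rho(u_\ell)=P[u'_\ell=1]-P[u_\ell=1]=P[u_\ell\ne u'_\ell].$$

Let $B_i$ be the event that, among the labels $\xi_j$ with $\max(1,i-k+1)\le j\le i$, more than $k/2$ equal $0$ or more than $k/2$ equal $1$. Suppose that none of $B_1,\dots,B_{\ell-1}$ occurs. By induction, the majority stays $0$ for $u$ and $1$ for $u'$ through time $\ell-1$. If also $\xi_\ell=*$, then $u_\ell\ne u'_\ell$.

By (3),
$$P[B_i]\le\tau:=\frac{2\sigma^k}{\sqrt k}\sum_{j>k/2}\lambda^{k/2-j}=O(1/T).$$
Each $B_i$ is independent of the family of all $B_j$ with $|i-j|\ge k$. For large $k$ we have $\tau\le2\tau(1-2\tau)^{2k}$. The Lovász local lemma [19, Lemma 5.1.1], with all weights equal to $2\tau$, shows that none of the events occurs with probability at least $(1-2\tau)^\ell\ge e^{-4\tau\ell}$. The label $\xi_\ell$ is independent of these events, so $2\rho(u_\ell)\ge\varepsilon e^{-4\tau\ell}$. ∎

To attack a parity, the source biases each new bit toward the parity accumulated so far. Every bit in the window is then a noisy record of an earlier value of that parity. All later changes to the parity are still in the window, so each record can be brought up to date.

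**Theorem 1 (restated).** *For every $n\times m$ binary matrix $M$, some order-$k$ source has $\rho(XM)\ge\frac\varepsilon2\exp(-Cn/T_k)$.*

*Proof.* Let $v$ be the first column of $M$, so that $\rho(XM)\ge\rho(X\cdot v)$. The case $v=0$ is trivial. For bounded $k$, independent noise bits give $\rho(X\cdot v)\ge\varepsilon^n/2$, which suffices. Since $T_k/T_{k-1}$ is bounded, we may assume that $k$ is large and odd.

Put $x_j=v_j=0$ for $j\le0$. All sums below are modulo two. For $i-k<j\le i$, define
$$y_{i,j}=x_j+\sum_{l=j}^iv_lx_l,$$
which is a function of $W_i$. The rule
$$x_{i+1}=\mathrm{maj}(y_{i,i-k+1},\dots,y_{i,i})+z_{i+1}$$
therefore defines an order-$k$ source.

Let $\pi_i=\sum_{l\le i}v_lx_l$ and $u_j=x_j+\pi_{j-1}$. Then $y_{i,j}=u_j+\pi_i$. The majority of an odd number of bits commutes with complementation, so
$$u_{i+1}=x_{i+1}+\pi_i=\mathrm{maj}(u_{i-k+1},\dots,u_i)+z_{i+1}.$$
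Thus $u$ is the chain of Lemma 3, whatever $v$ is. If $\ell$ is the last position with $v_\ell=1$, then $u_\ell=\pi_\ell=X\cdot v$. Lemma 3 gives the bound. ∎

**Example 2.** For the sum of all $n$ bits, the votes are $y_{i,j}=x_{j+1}+\dots+x_i$. In this case the source is time-homogeneous.

## V. Noisy Shift Registers

A *register* is a source of the form $x_i=a_i(W_{i-1})+z_i \pmod 2$, with arbitrary Boolean functions $a_i$.

**Lemma 4.** *Every order-$k$ source is a mixture of registers.*

*Proof.* Choose all values $a_i(w)$ independently, with $P[a_i(w)=1]=(g_i(w)-p)/\varepsilon$. The function $a_i$ is independent of $x_1,\dots,x_{i-1}$, so the conditional probability of $x_i=1$ is $g_i(W_{i-1})$. ∎

Since $\rho$ is convex in the distribution, it suffices to prove Theorem 2 for registers. Their useful feature is that, for fixed $W_t$, the map
$$(z_{t+1},\dots,z_{t+k})\mapsto W_{t+k}\tag{4}$$
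is a bijection of $\{0,1\}^k$.

In this section $k$ is sufficiently large in terms of $\varepsilon$, and the positive constants $c_1,c_2$ depend only on $\varepsilon$.

A set containing half of all noise words of length $k$ has probability $\Omega(1/T)$. The next lemma shows that these lower bounds add up over overlapping time intervals.

**Lemma 5.** *Let $S\subseteq\{0,\dots,k-1\}$. For each $t\in S$, let $E_t$ be an event determined by $z_1,\dots,z_{t+k}$. Suppose that, for every value of $z_1,\dots,z_t$, at least $2^{k-1}$ values of $z_{t+1},\dots,z_{t+k}$ lead to $E_t$. Then*
$$P\Big[\bigcup_{t\in S}E_t\Big]\ge c_1|S|/T.$$

*Proof.* We share each outcome among the indices $t$. Let $\phi(0)=(2q)^{-1/2}$ and $\phi(1)=(2p)^{-1/2}$. The mean of $\phi$ on a noise bit and the mean of $1/\phi$ on a fair bit both equal
$$\theta_0=(\sqrt p+\sqrt q)/\sqrt2<1.$$
Put $\Lambda_t=\prod_{i=t+1}^k\phi(z_i)$ and $\omega_t=\Lambda_t/(\Lambda_0+\dots+\Lambda_{k-1})$. These weights sum to one, so
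$$P\Big[\bigcup_{t\in S}E_t\Big]\ge\sum_{t\in S}E[\omega_t1_{E_t}].$$
It remains to bound each term from below by $c_1/T$.

Fix $t$. Let $Q$ be the law of $z_1,\dots,z_{t+k}$ in which the last $k$ bits are replaced by independent fair bits, and let $V$ be the weight of those $k$ bits. By (3), the density of $P$ with respect to $Q$ is $R=\sigma^k\lambda^{k/2-V}$.

Let $B$ be the event $k/2-k^{2/3}\le V\le k/2+1$. The probability $Q[V\le k/2+1]$ exceeds $1/2$ by at least $(1-o(1))\sqrt{2/(\pi k)}$. The excluded lower tail has probability at most $\exp(-2k^{1/3})$. Since $Q[E_t]\ge1/2$, we get
$$Q[E_t\cap B]\ge\frac1{2\sqrt k}.\tag{5}$$

Next,
$$\frac1{\omega_t}=\sum_{l=0}^{t}\ \prod_{i=l+1}^t\phi(z_i)+\sum_{l=t+1}^{k-1}\ \prod_{i=t+1}^l\frac1{\phi(z_i)}.$$
Under $Q$, condition on a value $V=j$ allowed by $B$. The terms of the first sum have means $\theta_0^{t-l}$. Each term of the second sum is a product of samples drawn without replacement from $k$ positive numbers. Their average is $\theta_0+o(1)$, which is at most $\theta:=(1+\theta_0)/2$. By Maclaurin's inequality, the term has mean at most $\theta^{l-t}$. Hence $E_Q[1/\omega_t\mid V=j]\le2/(1-\theta)$, and
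$$E_Q\left[\frac{1_B}{\omega_tR}\right]\le\frac2{1-\theta}\cdot\frac{\sigma^{-k}}{\sqrt k}\sum_{j\le k/2+1}\lambda^{j-k/2}=O(T/k).$$
By (5) and the Cauchy–Schwarz inequality,
$$\frac1{4k}\le E_Q[\omega_tR1_{E_t}]\;E_Q\left[\frac{1_B}{\omega_tR}\right]\le E[\omega_t1_{E_t}]\cdot O(T/k).$$
This is the required bound. ∎

It follows that no register remembers its window for more than a constant times $T$ steps.

**Lemma 6.** *Let $\ell$ be a multiple of $2k$. For any register and any two values of $W_t$, the resulting laws of $W_{t+\ell}$ are within statistical distance $\exp(-c_2\ell/T)$.*

*Proof.* The worst-case statistical distance is submultiplicative under composition of Markov kernels. So we may take $t=0$ and $\ell=2k$. For $f:\{0,1\}^k\to[0,1]$, let $f_i(w)=E[f(W_{2k})\mid W_i=w]$.

For each $0\le j<k$, one of the sets $\{f_{j+k}\ge1/2\}$ and $\{f_{j+k}\le1/2\}$ contains at least half of the windows. Replacing $f$ by $1-f$ if necessary, assume that the first set does so for at least $k/2$ values of $j$.

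By (4) and Lemma 5, from every initial window the nonnegative martingale $f_i(W_i)$ reaches $1/2$ with probability at least $c_1k/(2T)$. The maximal inequality gives $f_0(w)\ge c_1k/(4T)$ for all $w$. Thus any two values of $f_0$ differ by at most $1-c_1k/(4T)$. Take $c_2=c_1/8$. ∎

Three windows cannot be kept apart for nearly as long. This resembles the gap between two and three messages on a channel with feedback [16]. The *overlap* of distributions $\nu,\nu'$ is $\sum_w\min(\nu(w),\nu'(w))$.

**Lemma 7.** *Let $\ell\ge T/k^4$. For any register and any three values of $W_t$, two of the resulting laws of $W_{t+\ell}$ have overlap at least $1/4$.*

*Proof.* Call a noise word of length $k$ light if its weight is at most $k/2-\sqrt k/10$. By the central limit theorem, more than $2/5$ of all words are light. Under (4), the three initial windows map the light words to three sets of density more than $2/5$. Two of these sets intersect in density at least $1/15$. By (3), the corresponding laws after $k$ steps have overlap at least
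$$\tau'=\sigma^k\lambda^{\sqrt k/10}/15.$$

We can therefore couple three copies of the register so that two of them meet after $k$ steps with probability at least $\tau'$. Repeat this every $k$ steps until two copies meet, and then give those two the same noise. Since $\tau'T/k^5\to\infty$, some pair agrees at time $t+\ell$ with probability at least $3/4$. One fixed pair then agrees with probability at least $1/4$. ∎

We now apply these facts to parities. A *frame* consists of $g$ unread bits, then $b$ read bits, then $g$ unread bits. The matrix will have zero rows at all unread positions. We assume that $g$ is a multiple of $2k$ and that
$$T/k^4\le g\le T/c_2.\tag{6}$$
Let $\mathbf x$ denote the read bits. For $v\in\{0,1\}^b$, define
$$(P_vf)(w)=E\left[(-1)^{v\cdot\mathbf x}f(W_{\rm end})\mid W_{\rm start}=w\right],$$
where the two windows are taken just before the frame and at its end. Let $\|P_v\|$ be the operator norm for the maximum norm. It is at most one.

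**Lemma 8.** *Put $d=p^2/32$. For any register and any frame:*

*(i) every $v\ne0$ has $\|P_v\|\le\exp(-pc_2g/T)$;*

*(ii) at most two vectors $v\ne0$ have $\|P_v\|>1-d$.*

*Proof.* (i) Let $|f|\le1$, let $i$ be the last position used by $v$, and put $F(w)=E[f(W_{\rm end})\mid W_i=w]$. By Lemma 6 applied to the second unread part, any two values of $F$ differ by at most $2e^{-c_2g/T}$.

Condition on everything before position $i$. The two values of $x_i$ give opposite signs, and each has probability at least $p$. So the conditional expectation has absolute value at most
$$1-2p+2pe^{-c_2g/T}\le1-pc_2g/T,$$
where we used (6).

(ii) Suppose that $v_1,v_2,v_3$ are distinct, nonzero, and have norms above $1-d$. For each $l$ there are a window $w_l$ and a $\pm1$-valued function $f_l$ with $(P_{v_l}f_l)(w_l)>1-d$. Starting from $w_l$, the prediction $f_l(W_{\rm end})$ for $(-1)^{v_l\cdot\mathbf x}$ is thus wrong with probability less than $d/2$.

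By Lemma 7, two of the starts, say $w_1$ and $w_2$, have overlap at least $1/4$ after the first unread part. Averaging over the overlap gives a window $w$ at that time from which predictions 1 and 2 are both right with probability more than $1-4d$.

Starting from $w$, the pair $(v_1\cdot\mathbf x,v_2\cdot\mathbf x)$ takes each of its four values with probability at least $p^2$. This is because the span of $v_1,v_2$ has a basis whose two vectors end at different positions.

Conditioned on any one value of the pair, both predictions are therefore right with probability more than $1-4d/p^2=7/8$. So for each pair of signs, there is a window at the end of the read part from which $(f_1,f_2)(W_{\rm end})$ equals that pair with probability more than $7/8$. Three such windows, for three different pairs of signs, give laws of $W_{\rm end}$ whose pairwise overlaps are all below $1/4$. This contradicts Lemma 7. ∎

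## VI. Sources with Short Memory

The construction groups frames into segments and segments into blocks. A block has length $O(T)$ and yields an output with small constant error. Lemma 2 then combines the blocks.

The outer code comes from standard concatenation [20]. For every integer $s\ge2$ there are $\beta>0$ and $I_0\ge s$ such that, for each $I\ge I_0$, one can compute in polynomial time a generator matrix of a binary code of length $I$, rate at least $1-1/s$ and distance at least $\beta I$.

We fix the following constants, which depend only on $\varepsilon$ and $\gamma$.

1. Let $s=\lceil10/\gamma\rceil$, and take $\beta,I_0$ as above. Put $\delta=4^{-1/\beta}$, $L=3^{8s}$ and $\alpha=1/(4s(L+1))$.
2. Choose rationals $h'\in[h-3/s,h-2/s]$ and $0<\eta<p$ with $\eta\log_2\lambda\le1/s$. Call a noise word of length $r$ *typical* if its weight is at least $(p-\eta)r$. Each typical word has probability at most $2^{-(h-1/s)r}$. By Hoeffding's inequality, the atypical words have total probability at most $2^{-c_3r}$, for a constant $0<c_3\le1/s$.
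3. Choose a positive integer $B$ such that $h'B$ is an integer and $2^{c_3B}>1/\sigma$.
4. Choose a positive integer $A$ such that
$$2(s+1)e^{-c_2A}+sLe^{-pc_2A/s}\le\delta/2.\tag{7}$$

Now let $k\ge k_0(\varepsilon,\gamma)$ be sufficiently large. Terms $o(1)$ tend to zero as $k\to\infty$, uniformly over registers. Put
$$r=Bk,\qquad J=rk^2,\qquad b=sg,\qquad N=Jb,$$
where $g$ is the least multiple of $2r$ with $Jg\ge AT$. Then $Jg\le2AT$, condition (6) holds, and
$$N2^{-c_3r}=o(1).\tag{8}$$

A *segment* consists of $J$ consecutive frames. Its read bits form a word $X'\in\{0,1\}^N$. We build two binary linear codes of length $N$, whose codewords serve as parities of $X'$.

The first code supplies condition (a) of Lemma 1. It uses universal hashing [21] across interleaved pieces of the source. Interleaving is used for independent sources in [6] and for hidden Markov sources in [14].

**Lemma 9.** *There is a code $\mathcal C_1$ of dimension $h'N$ with the following property. For any register on a segment and any law of its initial window, some event $\mathcal G$ of probability $1-o(1)$ satisfies*
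$$\sum_{v\in\mathcal C_1}\left(E\big[1_{\mathcal G}(-1)^{v\cdot X'}\big]\right)^2\le K:=2\lambda^{2kr}.$$

*Proof.* Put $r'=h'r$. For nonzero $a\in\mathbb F_{2^r}$, let $H_a(z)$ be the first $r'$ bits of $az$. Each $H_a$ is linear and onto. For random $a$, two distinct words collide with probability at most $2^{-r'}$. Averaging over $a$ gives one such map $H$ for which $\nu(y)=P[z\text{ is typical and }H(z)=y]$ satisfies
$$\sum_y\nu(y)^2\le2^{-r'}+2^{-(h-1/s)r}\le2^{-r'}(1+2^{-c_3r}).\tag{9}$$

Cut the segment into $r$ rows of $k^2$ consecutive frames. For $1\le j\le F:=N/r$, column $j$ consists of the $j$th read bit of every row. Apply $H$ to each column, and let $\mathcal C_1$ be spanned by the resulting $r'F=h'N$ independent parities. Let $\mathcal G$ be the event that the noise word of every column is typical. By (8), it has probability $1-o(1)$.

Let $P$ be the law of all bits of the segment. Let $\tilde P$ be their law when the window is overwritten by zeros at the start of every row. The transition probabilities differ only in the first $k$ positions of each row, so
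$$P(x)\le\lambda^{kr}\tilde P(x)\quad\text{for all }x.\tag{10}$$
The $k$ bits before a read position lie in the same row as that position. Its noise bit is therefore the same function of $x$ under both laws, and so is the indicator of $\mathcal G$.

Under $\tilde P$ the rows are independent. Generate them in parallel, stopping each row just before its $j$th read bit. Column $j$ is then a known word plus a fresh noise word. For two independent samples, the conditional probability that both noise words are typical and both columns have the same hash is
$$\sum_y\nu(y+y_1)\nu(y+y_2)\le\sum_y\nu(y)^2$$
for some $y_1,y_2$ determined by what has been generated.

Multiply over the columns and use (8) and (9). Under $\tilde P\times\tilde P$, both samples lie in $\mathcal G$ and all their hashes agree with probability at most $2\cdot2^{-r'F}$. By (10), this probability is at most $K2^{-r'F}$ under $P\times P$. Parseval's identity gives the claim. ∎

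The second code ensures that few codewords can keep using the exceptional parities of Lemma 8. It is a folded Reed–Solomon code [22]. Constant list size for these codes is due to Kopparty, Ron-Zewi, Saraf and Wootters [18]. We prove the case we need with the determinant argument of Guruswami and Kopparty [17].

**Lemma 10.** *There is a code $\mathcal C_2$ of dimension $(1-1/s)N$ whose codewords, written frame by frame as $v=(v_0,\dots,v_{J-1})$, have the following properties.*

*(i) A nonzero codeword is nonzero in more than $J/s$ frames.*

*(ii) Let each list $S_j\subseteq\{0,1\}^b$ consist of $0$ and at most two other words. Then at most $L$ codewords satisfy $v_j\in S_j$ for all but at most $\alpha J$ indices $j$.*

*Proof.* Put $t=b/r$ and $\kappa=(1-1/s)Jt$. Both are integers, $t\ge32s^2$ for large $k$, and $Jt<2^r$ by (8). Let $\zeta$ be a primitive element of $\mathbb F_{2^r}$. Encode a polynomial $f$ of degree less than $\kappa$ by
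$$v_j=\big(f(\zeta^{jt}),\dots,f(\zeta^{jt+t-1})\big),$$
written in a fixed binary basis. Counting roots gives the dimension and (i).

Suppose that $L+1$ codewords satisfy the condition in (ii). There is a set $\Gamma$ of at least $(1-\frac1{4s})J$ frames on which all of them lie in the lists. Their span $V$ over $\mathbb F_{2^r}$ projects to dimension at most two on each frame of $\Gamma$.

We claim that $\dim V<D:=8s$. Otherwise choose $f_1,\dots,f_D\in V$ with distinct degrees $d_1,\dots,d_D$, and let
$$\Delta(y)=\det\big(f_i(\zeta^ly)\big)_{1\le i\le D,\ 0\le l<D}.$$
The coefficient of $y^{d_1+\dots+d_D}$ is a nonzero multiple of the Vandermonde determinant of the distinct elements $\zeta^{d_i}$. So $\Delta\ne0$, and $\deg\Delta<D\kappa$.

At $y=\zeta^{jt+a}$, with $j\in\Gamma$ and $0\le a\le t-D$, the matrix has rank at most two. Hence $\Delta$ vanishes there to order at least $D-2$. Counted with multiplicity, its roots number at least
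$$(D-2)(t-D)|\Gamma|\ge\left(1-\tfrac1{4s}\right)^3DJt>D\kappa.$$
This contradiction proves the claim.

By (i), no nonzero element of $V$ vanishes on all of $\Gamma$. Choosing frames greedily, we find fewer than $D$ frames of $\Gamma$ on which $V$ projects injectively. Our $L+1$ codewords take at most $3^D=L$ values there, which is impossible. ∎

The intersection $\mathcal C=\mathcal C_1\cap\mathcal C_2$ has dimension $m_0\ge(h-4/s)N$. The output of a segment is $X'M_0$, where the columns of $M_0$ form a basis of $\mathcal C$.

A *block* consists of $s$ segments, with an unread gap of length $Jg$ before each segment and after the last. If the segments output $Y_1,\dots,Y_s$, the block outputs
$$Z=(Y_1+Y_s,\dots,Y_{s-1}+Y_s).$$
The block has length $n_0=(s^2+3s+1)Jg=O(T)$. Its output length $m_1=(s-1)m_0$ satisfies
$$\frac{m_1}{n_0}\ge\left(h-\frac4s\right)\frac{s^2-s}{s^2+3s+1}\ge h-\frac8s.\tag{11}$$

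**Lemma 11.** *For every register on a block there is a distribution $\pi$ on windows with the following property. From every initial window, the joint law of $Z$ and the final window is within $\delta$ of $U\times\pi$ in $\ell_1$ norm.*

*Proof.* Overwrite the window by zeros at the start of each of the $s+1$ gaps, making these changes one at a time. No bit in a gap is read, and later bits depend on the past only through the window at the end of the gap. By Lemma 6, each change moves the joint law of the read bits and the final window by at most $2e^{-c_2A}$ in $\ell_1$ norm.

After all changes, $Y_1,\dots,Y_s$ and the final window are independent, and their laws do not depend on the initial window. Let $\pi$ be the law of the final window.

We check the hypotheses of Lemma 1 for each $Y_i$. Its Fourier coefficients are the numbers $E(-1)^{v\cdot X'}$ with $v\in\mathcal C$. Composing the operators of the successive frames gives
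$$\left|E(-1)^{v\cdot X'}\right|\le\prod_{j=0}^{J-1}\big\|P^{(j)}_{v_j}\big\|.\tag{12}$$

For (a), take $\mu_i'(y)=P[\mathcal G\text{ and }Y_i=y]$. Since $\mathcal C\subseteq\mathcal C_1$, Lemma 9 gives $\xi=o(1)$ and $K=\exp(O(k^2))$.

For (b), combine (12) with Lemmas 8(i) and 10(i). Since $Jg\ge AT$, we may take $\eta_1=e^{-pc_2A/s}$.

For (c), let $S_j$ contain $0$ and the at most two exceptional parities of frame $j$ from Lemma 8(ii). By Lemma 10(ii), all but $L$ codewords miss these lists in more than $\alpha J$ frames. By (12), we may take $\eta_2=e^{-d\alpha J}=\exp(-\Omega(k^3))$.

In particular $\eta_2K^{s/2}=o(1)$. By Lemma 1 and (7), the total $\ell_1$ error is at most $\delta/2+o(1)\le\delta$. ∎

**Theorem 2 (restated).** *For $1\le m\le(h-\gamma)n$, some $n\times m$ binary matrix $M$ has $\rho(XM)\le C\exp(-cn/T_k)$ for every order-$k$ source.*

*Proof.* If $k<k_0$, regard the source as having order $k_0$, which changes only the constant $c$. So let $k\ge k_0$, and put $I=\lfloor n/n_0\rfloor$. If $I<I_0$, then $n/T$ is bounded, and any matrix satisfies the claim for large enough $C$.

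Otherwise, split the first $In_0$ bits into $I$ blocks and combine their outputs with the outer code. The resulting map is linear. By Lemmas 11 and 2, its error on every register is at most
$$2^I\delta^{\beta I}=2^{-I}\le2\cdot2^{-n/n_0}.$$
This has the required form, since $n_0=O(T)$. Lemma 4 extends the bound to all order-$k$ sources.

By (11) and $I\ge s$, the output length is at least
$$\left(1-\frac1s\right)^2\left(h-\frac8s\right)n\ge\left(h-\frac{10}s\right)n\ge m.$$
Discarding surplus output bits does not increase the error. The running time is verified in Section VII. ∎

**Theorem 3 (restated).** *For $1\le m\le(h-\gamma)n$, we have $\rho^*\to0$ exactly when $k^*-k\to+\infty$. If $k-k^*\to+\infty$, then $\liminf\rho^*\ge\varepsilon/2$.*

*Proof.* The definition of $k^*$ gives $\sigma^{-k^*}=n/\sqrt{\ln n}$. Hence
$$\frac{T_k}n=\sqrt{\frac k{\ln n}}\;\sigma^{k^*-k}.$$
If $k^*-k\to+\infty$, this ratio tends to zero, and Theorem 2 applies. Otherwise $k\ge k^*-O(1)$ along a subsequence. There the ratio is bounded away from zero, and by Theorem 1 so is $\rho^*$. If $k-k^*\to+\infty$, the ratio tends to infinity, and Theorem 1 gives the last claim. ∎

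## VII. Implementation

Fix a rational $\varepsilon$ and fix $\gamma$. The construction is needed only when $n\ge n_0\ge T$. In that case $k=O(\log n)$, so the field size $2^r=2^{Bk}$ is polynomial in $n$.

The field, a primitive element, and the hash map minimizing the left side of (9) can therefore be found by exhaustive search in polynomial time. Gaussian elimination gives a basis of $\mathcal C_1\cap\mathcal C_2$, and the outer code is computable in polynomial time. Composing these maps gives $M$, as claimed in Theorem 2.

The degree of the polynomial depends on $\varepsilon$ and $\gamma$, and the constants in the construction are large. We do not claim that the matrices are sparse or practical at short lengths.

## VIII. Conclusion

For time-varying Markov sources with a fixed bias bound, one matrix can extract at any rate below $h$ until the order reaches $k^*(n)$. Beyond that order no matrix extracts a single bit. Table I summarizes the results.

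**Table I.** Best worst-case error of linear transformations, for fixed $\varepsilon,\gamma$ and $1\le m\le(h-\gamma)n$.

| Order of the source | $\rho^*(n,m,k)$ |
|---|---|
| $k^*-k\to+\infty$ | $\exp\left(-\Theta\big(n(1-\varepsilon^2)^{k/2}/\sqrt k\big)\right)$, which tends to zero |
| $k=k^*+O(1)$ | bounded away from zero |
| $k-k^*\to+\infty$ | at least $\varepsilon/2-o(1)$ |

Two questions remain open. One is whether matrices as sparse as those of [1] reach the same threshold within an additive constant. The other is the threshold for time-homogeneous sources. Theorem 2 covers them, but the source in Theorem 1 depends on time for a general matrix.
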